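# On the Excursions of the Mizuno-Todd-Ye Algorithm on Its Way to the Analytic Center of the Solution Set

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linear programming, predictor-corrector algorithm, analytic center, length of the central path, covering number

**Abbreviated title:** Excursions of Mizuno-Todd-Ye

**AMS subject classification:** 90C05, 90C51, 65K05

## Abstract

Gonzaga and Tapia proved that the Mizuno-Todd-Ye iterates converge to the analytic center of the solution set. We construct linear programs, with coefficients of exponential bit length, on which the iterates first travel all over that set. With $n$ inequalities they can cross it $2^{\Omega(n)}$ times. With $O(d^2)$ inequalities and variables they can come within a fixed small distance of every vertex of an optimal $d$-dimensional cube. We also prove that the central path in any bounded feasible set can be covered by $(2n/\epsilon)^{O(\sqrt n)}$ sets of relative diameter $\epsilon$, although its length can be exponential in $n$. Consequently the bound $d^2$ is optimal up to a factor $O(\log^2 d)$.

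## 1 Introduction and Preliminaries

Mizuno, Todd, and Ye [13] introduced their predictor-corrector algorithm, here called MTY, and showed that it solves a linear program in $O(\sqrt nL)$ iterations. Ye, Güler, Tapia, and Zhang [15] and Mehrotra [12] proved that its duality gap converges quadratically. Gonzaga and Tapia [10] then settled the behavior of the iterates themselves: they converge to the analytic center of the optimal face. Bonnans and Gonzaga [4] developed a corresponding theory for monotone complementarity problems.

The argument in [10] is asymptotic. From some unspecified iteration on, each step contracts the distance to the center, up to an error that tends to zero. This leaves open whether the convergence is uniform in any useful sense. Once the iterates are close to the optimal face, how often can they cross it, and how much of it can they visit? We seek answers that depend only on the number $n$ of inequalities.

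Several kinds of badly behaved trajectories are known. Megiddo and Shub [11] studied trajectories that start near the boundary and follow its edges. Deza, Nematollahi, Peyghami, and Terlaky [7] made the central path visit all vertices of a $d$-dimensional Klee-Minty cube. Their construction and its refinement [8] use a number of redundant inequalities that is exponential in $d$. Gilbert, Gonzaga, and Karas [9] obtained zigzagging paths with nonlinear convex objectives.

Allamigeon, Benchimol, Gaubert, and Joswig [1] proved that both the total curvature and the number of iterations can be exponential in $n$; see [3, 16] for other barriers. Those analyses determine the orders of magnitude of the variables. At that resolution every variable is monotone, and a variable that moves between $1/5$ and $4/5$ is constant. In the other direction, degree estimates of the kind used in [5, 6] bound the length of the path by $2^{O(n)}$ times the diameter of the feasible set.

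We prove the following results. The first three hold for every MTY run started at a barrier parameter $\mu\ge1$, and concern iterates that are already close to the optimal face.

- The iterates can pass between the two ends of an optimal segment $2^{\Omega(n)}$ times (Theorem 5.1).
- They can come within $\epsilon$ of all vertices of an optimal $d$-cube, in the maximum norm, with $n=O(d^2/\epsilon)$ (Theorem 5.1).
- Any polytope with $f$ facets can be made the optimal face and be filled by the iterates to accuracy $\epsilon$, with $n$ polynomial in $f$ and $1/\epsilon$ (Theorem 5.2).
- Every central path in a bounded feasible set can be covered by $(2n/\epsilon)^{O(\sqrt n)}$ sets of relative diameter $\epsilon$ (Theorem 5.3).

Theorem 5.4 shows that the first result is sharp up to the constant in the exponent, and that for fixed $\epsilon\le1/5$ the second is sharp up to $O(\log^2d)$. It also gives a central path of Euclidean length $\Omega(2^{n/2}/n^2)$ in the unit cube. Thus a central path can be exponentially long, but only by returning again and again to nearly the same places. We know of no earlier lower bound on the length that is superpolynomial in $n$, and of no earlier subexponential covering bound.

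Unlike [7, 8], our examples use auxiliary variables. As in [1], their coefficients have exponentially many bits, so they do not conflict with the $O(\sqrt nL)$ bound. We take the recursion of minima and sums from [1] and the repetition of inequalities from [7]. The new point in the construction is that this recursion switches a large barrier weight on and off at a facet of the optimal face. The covering theorem uses the near monotonicity of the path, due to Vavasis and Ye [14]. It also uses the idea of Allamigeon, Dadush, Loho, Natura, and Végh [2] of working with a monotone envelope of the path and with the singular values of lifting maps. The new step there is the dichotomy in Lemma 4.2.

Section 2 recalls the algorithm. Section 3 contains the construction, and Section 4 derives restrictions that every central path obeys. The main theorems are proved in Section 5.

Products and quotients of vectors are taken by components, and $e$ is the vector of ones. Unless otherwise stated, $\|\cdot\|$ is the Euclidean norm. We consider

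$$
(LP)\qquad \text{minimize } c^Tx\quad\text{subject to } x\in\mathcal P=\{x\in\mathbb R^n \mid Ax=b,\ x\ge0\}.
$$

Throughout, $\mathcal P$ is assumed to be bounded and to contain a positive vector. A pair $(x,s)$ is *strictly feasible* if $x\in\mathcal P$, $s\in c+\mathcal R(A^T)$, and $x,s>0$. We put $\mu(x,s)=x^Ts/n$. Since primal and dual displacements are orthogonal, this function is affine along every segment of feasible pairs.

The central point $(x(\mu),s(\mu))$ is the strictly feasible pair with $xs=\mu e$. The *analytic center* of the optimal face maximizes, over that face, the product of the variables that do not vanish identically on it. We use two neighborhoods, both consisting of strictly feasible pairs:

$$
\mathcal N_2(\alpha)=\Big\{(x,s)\ \Big|\ \Big\|\frac{xs}{\mu(x,s)}-e\Big\|\le\alpha\Big\},\qquad
\mathcal W(\kappa)=\Big\{(x,s)\ \Big|\ \max_i x_is_i\le\kappa\min_i x_is_i\Big\}.
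$$

Note that $\mathcal N_2(1/2)\subset\mathcal W(3)$.

Our examples are written in inequality form, with $n$ affine functions $x_i$ required to be nonnegative. Taking these slacks as variables gives $(LP)$. The condition $s\in c+\mathcal R(A^T)$ then says that $\sum_i s_i\nabla x_i$ is the gradient of the objective.

## 2 The Mizuno-Todd-Ye Algorithm

The Newton direction at $(x,s)$ with parameter $\gamma$ is defined by

$$
s\Delta x+x\Delta s=\gamma\mu(x,s)e-xs,\qquad A\Delta x=0,\qquad \Delta s\in\mathcal R(A^T). \tag{1}
$$

**Algorithm 2.1** *Choose $\alpha\in(0,1/2]$ and a pair in $\mathcal N_2(\alpha^2/\sqrt2)$, and repeat the following two steps.*

*Predictor:* Move along the solution of (1) with $\gamma=0$ as far as possible without leaving $\mathcal N_2(\alpha)$. Stop if this leads to $\mu=0$.

*Corrector:* Take the full step (1) with $\gamma=1$.

The results of both steps are called iterates. By [13], the corrector preserves $\mu$ and ends in $\mathcal N_2(\alpha^2/\sqrt2)$, both steps stay in $\mathcal N_2(\alpha)$, and $\mu$ tends to zero. The theorem of Gonzaga and Tapia states that for $\alpha\le0.3$ every infinite run converges to the analytic center of the solution set.

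Our lower bounds use little about the algorithm. Given a neighborhood $\mathcal N$, an *$\mathcal N$-sequence* is an infinite sequence of pairs such that the segments between consecutive pairs lie in $\mathcal N$, and $\mu$ is nonincreasing, starts at a value of at least $1$, and tends to zero. An infinite MTY run started at $\mu\ge1$ is an $\mathcal N_2(1/2)$-sequence, and hence a $\mathcal W(3)$-sequence.

A long step may jump over a given range of $\mu$. The first lemma shows that this does not matter.

**Lemma 2.1** *Consider an $\mathcal N$-sequence, an affine map $Z$ into a normed space, a point $y$, and $\nu\in(0,1/2]$. Suppose that $\|Z-y\|\le\epsilon$ at all pairs of $\mathcal N$ with $\nu\le\mu\le2\nu$. Then $\|Z-y\|\le3\epsilon$ at the first iterate with $\mu\le2\nu$.*

**Proof.** Let $\mu'$ be the parameter of that iterate. There is nothing to prove if $\mu'\ge\nu$. Otherwise the segment ending at the iterate contains pairs with parameters $\nu$ and $2\nu$. Let $Z_1$ and $Z_2$ be the values of $Z$ there. The value at the iterate is $(1+\theta)Z_1-\theta Z_2$, where $\theta=(\nu-\mu')/\nu\in(0,1)$. ∎

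The second lemma transfers upper bounds from the central path to the iterates.

**Lemma 2.2** *Let $(x,s)\in\mathcal N_2(1/2)$ and $\mu=\mu(x,s)$. If $\psi$ is affine and nonnegative on $\mathcal P$, then $\psi(x(\mu))\le2\psi(x)$.*

**Proof.** Put $y=x(\mu)/x-e$. The identity $(x(\mu)-x)^T(s(\mu)-s)=0$ gives

$$
\frac{\|y\|^2}{1+\|y\|}\le\sum_i\frac{y_i^2}{1+y_i}=y^T\Big(e-\frac{xs}{\mu}\Big)\le\frac{\|y\|}2 .
$$

Hence $\|y\|\le1$, so $2x-x(\mu)\in\mathcal P$. Evaluate $\psi$ at this point. ∎

## 3 Mathematical Tools

### 3.1 Folding an Interval

Let $J\ge2$, let $h$ be a positive even integer, and put $a_j=2^{J-1-j}h$. Define

$$
\rho_0(\xi)=\xi,\qquad \rho_j(\xi)=|\rho_{j-1}(\xi)|-a_j,\quad j=1,\dots,J-1. \tag{2}
$$

**Lemma 3.1** *Let $\xi\in(0,2^{J-1}h)$ be an odd integer. Then $\rho_0(\xi),\dots,\rho_{J-1}(\xi)$ are odd integers. The number of negative ones is odd if and only if $\lfloor\xi/h\rfloor$ is even.*

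**Proof.** The first claim holds because $a_1,\dots,a_{J-1}$ are even.

On the real interval $[0,2a_1]$, the function $|\rho_1|$ is the distance to the nearest odd multiple of $a_1$. If a point is at distance $D$ from the nearest odd multiple of $2a$, then it is at distance $|D-a|$ from the nearest odd multiple of $a$. By induction, $|\rho_{J-1}|$ is the distance to the nearest odd multiple of $h$. Its derivative at $\xi$ is therefore $-1$ exactly when $\lfloor\xi/h\rfloor$ is even. By the chain rule, this derivative is the product of the signs of $\rho_0(\xi),\dots,\rho_{J-1}(\xi)$. ∎

### 3.2 Ladders

Let $Q=\{z\in\mathbb R^d\mid \ell_i(z)\ge0,\ i=1,\dots,f\}$ be a polytope with nonempty interior, where $d\ge1$. We scale the affine functions $\ell_i$ so that

$$
1/f\le\max_Q\ell_i\le1. \tag{3}
$$

Fix integers $J\ge2$, $K\ge1$, and $t\ge2$. A *ladder* of type $(h,\sigma)$, where $h$ is a positive even integer and $\sigma\in\{0,h\}$, is attached to one of the functions $\ell_i$. It has its own variables $u_0,\dots,u_J$. With $a_j$ as above and $\theta_j=t^{-a_j}$, define the affine functions

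$$
v_0=\ell_i(z),\qquad v_{j+1}=\theta_{j+1}(u_j+v_j),\quad j=0,\dots,J-1.
$$

The ladder has cost $t^\sigma u_0$ and consists of the $2J+K+1$ inequalities

$$
\begin{aligned}
&1-u_0\ge0,\\
&u_j-u_{j+1}\ge0,\quad v_j-u_{j+1}\ge0,\qquad j=0,\dots,J-1,\\
&u_J\ge0\quad\text{(repeated $K$ times)}.
\end{aligned} \tag{4}
$$

Those in the second line are its *rungs*, and those in the third are its *terminal* inequalities. A *ladder program over $Q$* minimizes the total cost of one or more ladders, subject to their inequalities and to the $f$ inequalities of $Q$. Its number $n$ of inequalities is at least $8$ and does not depend on $t$.

The mechanism is as follows. Near the central path, $u_{j+1}$ is comparable to the smaller of $u_j,v_j$, and $v_{j+1}$ is comparable to $\theta_{j+1}$ times the larger. So as $\mu$ decreases, $u_J$ is alternately tied to $\mu$ and to $\ell_i(z)$. In the second state, the $K$ barrier terms $\log u_J$ act like $K$ additional copies of $\log\ell_i(z)$.

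**Lemma 3.2** *A ladder program has a strictly feasible point, and all its variables $u_j$ lie in $[0,1]$. Its optimal face is $Q\times\{0\}$. If every $\ell_i$ carries the same number of ladders, the analytic center of this face is $(\chi,0)$, where $\chi$ maximizes $\prod_i\ell_i$ over $Q$. Every MTY run on a ladder program is infinite.*

**Proof.** The inequalities imply $0\le u_J\le\dots\le u_0\le1$. For a strictly feasible point, take $z$ in the interior of $Q$, $u_0=1/2$, and $u_{j+1}=\min\{u_j,v_j\}/2$.

The cost vanishes exactly when $u=0$, and $(z,0)$ is feasible for every $z\in Q$. On this face, the nonzero slacks of a ladder attached to $\ell_i$ are $J$ positive multiples of $\ell_i(z)$. This gives the claim about the center.

A predictor that reaches $\mu=0$ is a full step and ends at an optimal pair. If a slack $x_k$ does not vanish identically on the optimal face, complementarity gives $\Delta s_k=-s_k$, and (1) gives $\Delta x_k=0$. This applies to both $v_0$ and $v_0-u_1$. Hence $u_1$ would remain positive, which contradicts optimality. ∎

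A positive odd integer $\lambda$ is *admissible* if $\lambda+\sigma<2^{J-1}h$ for every ladder. A ladder is *on* at $\lambda$ if $\lfloor(\lambda+\sigma)/h\rfloor$ is even, and *off* otherwise.

**Lemma 3.3** *Consider a ladder program. Let $\Gamma\ge1$, put $\omega=n\Gamma$, and assume $t\ge\omega^{J+6}$. Let $\lambda$ be admissible, and let $(x,s)$ be a strictly feasible pair whose weights $w=t^\lambda xs$ all lie in $[1,\Gamma]$. Then*

$$
\sum_{i=1}^f g_i\frac{\nabla\ell_i}{\ell_i(z)}=0, \tag{5}
$$

*where $g_i$ is the weight of the inequality $\ell_i\ge0$ plus a positive contribution from each ladder attached to $\ell_i$. Up to an error of at most $1/4$, the contribution of a ladder is*

(i) *the sum of the weights of $J$ of its rungs, if it is off;*

(ii) *such a sum plus the weights of its $K$ terminal inequalities, if it is on.*

**Proof.** The proof has three parts. We write down the dual equations, use them to estimate the ratios $v_j/u_j$, and then follow the weights along the ladder.

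*The dual equations.* Fix a ladder. Let $p_{-1}$, $p_j$, and $q_j$ be the components of $t^\lambda s$ that belong to $1-u_0$, $u_j-u_{j+1}$, and $v_j-u_{j+1}$. Let $U_J$ be the sum of the components of $t^\lambda s$ that belong to the terminal inequalities, and put $V_J=0$. For $j=J-1,\dots,0$ define

$$
U_j=p_j+\theta_{j+1}V_{j+1},\qquad V_j=q_j+\theta_{j+1}V_{j+1}.
$$

Dual feasibility with respect to $u_0,\dots,u_J$ reads

$$
U_0=t^{\lambda+\sigma}+p_{-1},\qquad U_{j+1}=p_j+q_j,\quad j=0,\dots,J-1. \tag{6}
$$

The ladder adds $V_0\nabla\ell_i$ to the dual equation for $z$. Put $F_j=u_jU_j$ and $G_j=v_jV_j$. Then (5) holds, with $G_0$ as the contribution of the ladder.

Let $w_j'=p_j(u_j-u_{j+1})$ and $w_j''=q_j(v_j-u_{j+1})$ be the weights of the rungs. The definitions and (6) give

$$
\begin{aligned}
F_j&=w_j'+p_ju_{j+1}+\frac{u_j}{u_j+v_j}\,G_{j+1},\\
G_j&=w_j''+q_ju_{j+1}+\frac{v_j}{u_j+v_j}\,G_{j+1},\\
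F_{j+1}&=p_ju_{j+1}+q_ju_{j+1}.
\end{aligned} \tag{7}
$$

Here $G_J=0$, and $F_J$ is the sum of the terminal weights. In particular,

$$
F_j+G_j=w_j'+w_j''+F_{j+1}+G_{j+1}.
$$

Thus $F_j+G_j$ is at most the total weight of the ladder, and we obtain

$$
F_j\ge1,\qquad G_j\ge0,\qquad F_j+G_j\le\omega,\qquad g_i\ge1,\qquad \sum_i g_i\le\omega. \tag{8}
$$

*The ratios.* Multiplying (5) by $y-z$ gives

$$
\sum_i g_i\frac{\ell_i(y)}{\ell_i(z)}=\sum_i g_i\qquad\text{for all }y\in Q. \tag{9}
$$

Choose $y$ to maximize the function to which the ladder is attached. By (3) and (8), $\omega^{-2}\le v_0\le1$.

By (6) and (8), $u_0\le\omega t^{-\lambda-\sigma}\le1/2$. Hence $p_{-1}\le2\Gamma\le t^{\lambda+\sigma}$, and $F_0\ge1$ gives $u_0\ge t^{-\lambda-\sigma}/2$. With $\hat\rho_j=\log_t(v_j/u_j)$, it follows that

$$
|\hat\rho_0-(\lambda+\sigma)|\le3\log_t\omega.
$$

Next, the last equation of (7) gives

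$$
1\le F_{j+1}\le\frac{2\Gamma u_{j+1}}{\min\{u_j,v_j\}-u_{j+1}}.
$$

So $\min\{u_j,v_j\}/u_{j+1}$ lies in $[1,3\Gamma]$. Also $v_{j+1}/(\theta_{j+1}\max\{u_j,v_j\})$ lies in $[1,2]$. Since $6\Gamma\le\omega$,

$$
0\le\hat\rho_{j+1}-\big(|\hat\rho_j|-a_{j+1}\big)\le\log_t\omega.
$$

Write $\rho_j=\rho_j(\lambda+\sigma)$. Comparison with (2) yields, for $j\le J-1$,

$$
|\hat\rho_j-\rho_j|\le(J+2)\log_t\omega\le1-4\log_t\omega.
$$

By Lemma 3.1, $|\rho_j|\ge1$. Therefore

$$
u_j\le\omega^{-4}v_j\ \text{ if }\rho_j>0,\qquad v_j\le\omega^{-4}u_j\ \text{ if }\rho_j<0. \tag{10}
$$

*The weights.* Suppose that $\rho_j>0$. By (8) and (10), the two numbers

$$
q_ju_{j+1}=\frac{w_j''u_{j+1}}{v_j-u_{j+1}}\qquad\text{and}\qquad\frac{u_j}{u_j+v_j}\,G_{j+1}
$$

lie in $[0,\omega^{-3}]$. So (7) gives

$$
|F_j-w_j'-F_{j+1}|\le\omega^{-3},\qquad |G_j-w_j''-G_{j+1}|\le\omega^{-3}.
$$

If $\rho_j<0$, then $p_ju_{j+1}$ and $v_jG_{j+1}/(u_j+v_j)$ lie in $[0,\omega^{-3}]$ instead, and

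$$
|F_j-w_j'-G_{j+1}|\le\omega^{-3},\qquad |G_j-w_j''-F_{j+1}|\le\omega^{-3}.
$$

Start from $G_0$ and apply these relations for $j=0,\dots,J-1$. Each application adds the weight of one rung, and it exchanges the letters $F$ and $G$ exactly when $\rho_j<0$. By Lemma 3.1, we end at $F_J$ if the ladder is on and at $G_J=0$ if it is off. The accumulated error is at most $J\omega^{-3}\le1/4$. ∎

## 4 Restrictions on the Central Path

We now return to an arbitrary problem $(LP)$ with bounded feasible set.

### 4.1 Level Crossings

The following is a simple form of the standard degree estimate; compare [5, 6].

**Lemma 4.1** *If $\psi$ is affine and $\psi(x(\mu))$ is not constant, then $\psi(x(\mu))$ takes each value at most $2^{n-1}$ times.*

**Proof.** The complex pairs $(x,s)$ that satisfy the primal and dual linear equations form an affine space of dimension $n$. The map $(x,s)\mapsto xs$ has a nonsingular Jacobian at every strictly feasible pair. Hence, near a central point, the $n-1$ quadratic equations $x_is_i=x_1s_1$ define exactly the analytic continuation of the central path.

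The function $\psi$ is not constant on this arc. Central points with a prescribed value of $\psi$ are therefore isolated solutions of $n-1$ quadratic equations and one linear equation. Bézout's theorem gives the bound. ∎

### 4.2 Steady Variables

Recall that $0\le c^T(x(\mu)-x(\nu))\le n\mu$ for $\nu\le\mu$. Consequently

$$
\sum_i\frac{x_i(\nu)}{x_i(\mu)}=\frac{s(\mu)^Tx(\nu)}{\mu}\le n.
$$

Define the continuous nondecreasing functions

$$
\bar x_0(\mu)=n\mu,\qquad \bar x_i(\mu)=\sup_{0<\nu\le\mu}x_i(\nu),\quad i=1,\dots,n,
$$

and put $M_i=\max_{\mathcal P}x_i$. For $i\ge1$ we then have

$$
\bar x_i(\mu)/n\le x_i(\mu)\le\bar x_i(\mu)\le M_i. \tag{11}
$$

We treat the objective as a coordinate with index $0$ by setting

$$
\hat x(\mu)=(c^Tx(\mu),\,x(\mu)),\qquad \hat s(\mu)=(-1/\mu,\,1/x(\mu)),\qquad \mathcal L=\{(c^Ty,\,y)\mid Ay=0\}.
$$

Differences of the vectors $\hat x(\mu)$ lie in $\mathcal L$, and each $\hat s(\mu)$ is orthogonal to $\mathcal L$. For $\mu,\nu\in[\mu_-,\mu_+]$ and $i=0,\dots,n$,

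$$
|\hat x_i(\mu)-\hat x_i(\nu)|\le\bar x_i(\mu_+),\qquad |\hat s_i(\mu)-\hat s_i(\nu)|\le\frac n{\bar x_i(\mu_-)}. \tag{12}
$$

Fix $\epsilon\in(0,1)$ and put

$$
\eta=\frac{\epsilon^2}{256n^3},\qquad B=(2n+1)\big(n\lceil\log_2(2/\eta)\rceil+1\big),\qquad R=\Big(\frac{17n^{3/2}}{\epsilon}\Big)^{\sqrt n+1}.
$$

Let $I\subset(0,\infty)$ be a compact interval and let $S\subset\{1,\dots,n\}$. We call $S$ *steady* on $I$ if every $\bar x_i$, $i\in S$, changes by a factor of at most $2$ on $I$. We call $S$ *resolved* on $I$ if $I$ is a union of at most $R$ subsets, on each of which every $x_i(\mu)$, $i\in S$, varies by at most $\epsilon M_i$. These subsets need not be intervals.

The idea of the next lemma is that steady variables either interact with the others in few directions, and then take few positions, or interact in many directions, and then many other variables are steady as well.

**Lemma 4.2** *If $S$ is steady on $I$, then $I$ is a union of at most $B$ compact intervals, on each of which one of the following holds:*

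(i) *$S$ is resolved;*

(ii) *some $S'\supset S$ with $|S'|\ge|S|+\sqrt n$ is steady.*

**Proof.** Let $\mathcal V$ be the projection of $\mathcal L$ onto the coordinates in $S$. We may assume $\mathcal V\ne\{0\}$, since otherwise $S$ is resolved. Then $S^c=\{0,\dots,n\}\setminus S$ has at most $n$ elements. On $\mathcal V$ define a Euclidean norm and a family of quadratic forms by

$$
|y|^2=\sum_{i\in S}\frac{y_i^2}{\bar x_i(\max I)^2},\qquad
\Phi_\mu(y)=\min\Big\{\sum_{i\in S^c}\frac{g_i^2}{\bar x_i(\mu)^2}\ \Big|\ g\in\mathcal L,\ g_S=y\Big\}.
$$

Let $\Lambda_1(\mu)\le\Lambda_2(\mu)\le\cdots$ be the eigenvalues of $\Phi_\mu$ with respect to this norm. They are continuous and nonincreasing in $\mu$.

For each $j$ and each of the levels $\eta$ and $1/\eta$ that $\Lambda_j$ attains on $I$, cut $I$ at one point where that level is attained. This gives at most $2n+1$ pieces. On each piece, every eigenvalue stays weakly on one side of each level.

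Fix a piece $[\mu_-,\mu_+]$ and write $\Phi_\pm=\Phi_{\mu_\pm}$. Let $g(y)$ be the minimizer that defines $\Phi_-(y)$. It is unique and linear in $y$. Put

$$
k=\#\{j\mid\Lambda_j(\mu_-)\le\eta\},\qquad l=\#\{j\mid\Lambda_j(\mu_+)<1/\eta\}.
$$

Then $k\le l$, and throughout the piece

$$
\eta\le\Lambda_j\le1/\eta\qquad\text{for }k<j\le l. \tag{13}
$$

*Case 1: $l-k\ge\sqrt n+1$.* Let

$$
T=\{i\in S^c\mid\bar x_i(\mu_+)\le(2/\eta)\,\bar x_i(\mu_-)\}.
$$

We claim that $|T|\ge l-k$. Suppose not. Within the span of the first $l$ eigenvectors of $\Phi_-$, the equations $g_T(y)=0$ then define a subspace of dimension at least $k+1$. On this subspace,

$$
\Phi_+(y)\le\sum_{i\in S^c\setminus T}\frac{g_i(y)^2}{\bar x_i(\mu_+)^2}\le\frac{\eta^2}4\,\Phi_-(y)\le\frac\eta4\,|y|^2 .
$$

The minimax principle gives $\Lambda_{k+1}(\mu_+)\le\eta/4$, contrary to (13).

Thus $S'=S\cup(T\setminus\{0\})$ has at least $|S|+\sqrt n$ elements. For each $i\in T\setminus\{0\}$, cut the piece at the successive points where $\bar x_i$ doubles. We obtain at most $n\lceil\log_2(2/\eta)\rceil+1$ intervals, and (ii) holds on each.

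*Case 2: $l-k<\sqrt n+1$.* Let $\mathcal F$ be the span of the first $k$ eigenvectors of $\Phi_-$, and let $\mathcal E$ be the span of the first $l$ eigenvectors of $\Phi_+$. Let $\pi$ be the orthogonal projection onto $\mathcal E$. By the definition of $l$,

$$
|y-\pi y|^2\le\eta\,\Phi_+(y)\qquad\text{for }y\in\mathcal V. \tag{14}
$$

For $y'\in\mathcal F$ we have $\Phi_+(y')\le\Phi_-(y')\le\eta|y'|^2$. Hence $|y'-\pi y'|\le\eta|y'|$ and $|y'|\le2|\pi y'|$. In particular, the orthogonal complement $\mathcal H$ of $\pi\mathcal F$ in $\mathcal E$ has dimension $l-k$.

Take $\mu,\nu$ in the piece and put $y=x_S(\mu)-x_S(\nu)$. By (12), $|y|\le\sqrt n$ and $\Phi_+(y)\le n$. Write $\pi y=\pi y'+y''$ with $y'\in\mathcal F$ and $y''\in\mathcal H$. Then $y''$ is the orthogonal projection of $y$ onto $\mathcal H$, and $|y'|\le2|y|$. By (14),

$$
|y-y'|\le|y-\pi y|+|y''|+|\pi y'-y'|\le|y''|+3\sqrt{n\eta}. \tag{15}
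$$

Let $\langle\cdot,\cdot\rangle_*$ be the inner product on $\mathcal V$ with coordinate weights $1/(x_i(\mu)x_i(\nu))$. Since $S$ is steady, (11) gives $|\cdot|\le|\cdot|_*\le2n|\cdot|$.

The vector $\hat s(\nu)-\hat s(\mu)$ is orthogonal to $g(y')$, and its components in $S$ are $y_i/(x_i(\mu)x_i(\nu))$. Using (12), we get

$$
\langle y',y\rangle_*\le n\sum_{i\in S^c}\frac{|g_i(y')|}{\bar x_i(\mu_-)}\le n\sqrt{n\,\Phi_-(y')}\le2n\sqrt{n\eta}\,|y|_* .
$$

Insert this and (15) into $|y|_*^2=\langle y',y\rangle_*+\langle y-y',y\rangle_*$. The result is

$$
|y|\le|y|_*\le2n\big(|y''|+4\sqrt{n\eta}\big)=2n|y''|+\epsilon/2. \tag{16}
$$

The projections of the vectors $x_S(\mu)-x_S(\mu_+)$ onto $\mathcal H$ lie in a ball of radius $\sqrt n$. By the usual volume estimate, this ball is covered by at most $(1+16n^{3/2}/\epsilon)^{l-k}\le R$ balls of radius $\epsilon/(8n)$. If the projections for $\mu$ and $\nu$ fall in the same small ball, then $|y''|\le\epsilon/(4n)$. By (16), $|y|\le\epsilon$, and so $|y_i|\le\epsilon M_i$ for $i\in S$. Thus (i) holds on the piece. ∎

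## 5 Excursions of the MTY Algorithm

We first use the ladders as a binary counter. Let $\operatorname{bin}_d(m)\in\{0,1\}^d$ be the vector of the $d$ lowest binary digits of $m$, starting with the least significant.

**Theorem 5.1** *Let $r\ge d\ge1$ be integers, $\kappa\ge1$, and $\epsilon\in(0,1/2)$. There is a rational linear program in variables $(z,u)$, with $n=O(\kappa^2dr/\epsilon)$ inequalities, that has the following properties.*

(i) *Its feasible set lies in a unit cube. Its optimal face is $[0,1]^d\times\{0\}$, with analytic center $(e/2,0)$.*

(ii) *Every $\mathcal W(\kappa)$-sequence contains, for $m=0,1,\dots,2^r-1$ in this order, an iterate with duality gap at most $\epsilon$ and*

$$
\|(z,u)-(\operatorname{bin}_d(m),0)\|_\infty\le\epsilon.
$$

*For $\kappa=3$, statement (ii) applies to every MTY run started at $\mu\ge1$.*

**Proof.** Take $Q=[0,1]^d$ and set

$$
\Gamma=2\kappa^2,\qquad J=r+2,\qquad K=\lceil3(J+2)\Gamma/\epsilon\rceil.
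$$

For $k=1,\dots,d$, attach a ladder of type $(2^k,2^k)$ to $z_k$ and a ladder of type $(2^k,0)$ to $1-z_k$. Then $n=2d(2J+K+2)$. Choose an integer $t\ge(n\Gamma)^{J+6}$. Lemma 3.2 gives (i) and the final assertion.

Let $0\le m<2^r$ and $\lambda=2m+1$. This value is admissible, because $\lambda+2^k<2^{r+1}+2^k\le2^{J-1}2^k$. Put $\nu=\kappa t^{-\lambda}$. At any pair in $\mathcal W(\kappa)$ with $\nu\le\mu\le2\nu$, the weights $t^\lambda x_is_i$ lie in $[1,\Gamma]$. So Lemma 3.3 applies.

The parity of $\lfloor\lambda/2^k\rfloor$ is the $k$th digit of $m$. If this digit is $1$, the ladder attached to $z_k$ is on and the one attached to $1-z_k$ is off. If it is $0$, the reverse holds. The two corresponding coefficients in (5) satisfy $g_{\rm on}\ge K$ and $g_{\rm off}\le(J+2)\Gamma$. The $k$th component of (5) then gives

$$
|z_k-\operatorname{bin}_d(m)_k|=\frac{g_{\rm off}}{g_{\rm on}+g_{\rm off}}\le\frac\epsilon3 .
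$$

By Lemma 2.1, the first iterate with $\mu\le2\nu$ satisfies $\|z-\operatorname{bin}_d(m)\|_\infty\le\epsilon$. Its duality gap is at most $2n\kappa/t\le1/n\le\epsilon$. The gap bounds the objective, and the objective bounds every $u_j$. Finally, $\nu$ decreases with $m$, so these iterates occur in the stated order. ∎

With more ladders, the iterates fill an arbitrary optimal face. Let $Q$ be any polytope with nonempty interior, described by $f$ inequalities, and let $\chi$ be its analytic center. Scale the inequalities so that $\ell_i(\chi)=1/f$. The optimality condition for $\chi$ shows that $\sum_i\ell_i\equiv1$, so (3) holds. We measure distances in $Q$ by the affinely invariant quantity $\|\ell(z)-\ell(y)\|_1$.

**Theorem 5.2** *For every such $Q$ and every $\epsilon\in(0,1)$, there is a linear program with $O((f/\epsilon)^6)$ inequalities, optimal face $Q\times\{0\}$, and analytic center $(\chi,0)$ that has the following property. For every $y\in Q$, every MTY run started at $\mu\ge1$ contains an iterate with*

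$$
\|\ell(z)-\ell(y)\|_1\le\epsilon,\qquad\|u\|_\infty\le\epsilon.
$$

**Proof.** Set

$$
N=\lceil36(f+2)/\epsilon^2\rceil,\qquad D=fN,\qquad J=D+1,\qquad K=15D^2,\qquad\Gamma=18.
$$

Attach $N$ ladders to each $\ell_i$. Number all ladders from $1$ to $D$, and give the $k$th the type $(2^k,0)$. Then $n=O(D^3)$. Choose an integer $t\ge(n\Gamma)^{J+6}$. Lemma 3.2 identifies the optimal face and its center.

All values $\lambda=2m+1$ with $0\le m<2^D$ are admissible. The $k$th ladder is on exactly when the $k$th digit of $m$ is $0$, so every pattern occurs. Given $y$, put $p=\ell(y)$. Choose $m$ so that exactly $\lceil Np_i\rceil$ of the ladders attached to $\ell_i$ are on, for each $i$.

Consider a pair in $\mathcal N_2(1/2)$ for which $\beta=t^\lambda\mu$ lies in $[3,6]$. Its weights lie in $[1,\Gamma]$ and satisfy $\|w/\beta-e\|\le1/2$. Apply Lemma 3.3 and put $\tilde g=g/(\beta KN)$. Three errors separate $\tilde g$ from $p$ in the $1$-norm:

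- Rounding the numbers $Np_i$ contributes at most $f/N$.
- The inequalities of $Q$, the rungs, and the errors in the lemma contribute at most $\Gamma D(J+2)/(\beta KN)\le1/N$.
- The deviations of the terminal weights from $\beta$ contribute at most $\sqrt{KD}/(2KN)\le1/N$.

Hence $\|\tilde g-p\|_1\le(f+2)/N\le\epsilon^2/36$.

Put $q=\ell(z)$ and $\tilde p=\sqrt{\tilde gp}$. By (9) and $e^Tp=e^Tq=1$,

$$
\sum_i\frac{(\tilde p_i-q_i)^2}{q_i}=\sum_i\big(\sqrt{\tilde g_i}-\sqrt{p_i}\big)^2\le\|\tilde g-p\|_1\le\frac{\epsilon^2}{36}.
$$

The Cauchy-Schwarz inequality gives $\|\tilde p-q\|_1\le\epsilon/6$. Since $\|\tilde p-p\|_1\le\|\tilde g-p\|_1$, we conclude that $\|p-q\|_1\le\epsilon/3$. Now apply Lemma 2.1 with $\nu=3t^{-\lambda}$, and bound $u$ by the duality gap as in the preceding proof. ∎

For $\alpha\le0.3$, the MTY runs in both theorems go on to converge to the center, by [10]. We turn to the limits on such excursions.

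**Theorem 5.3** *There is an absolute constant $C$ with the following property. For every problem $(LP)$ with a bounded, strictly feasible $\mathcal P\subset\mathbb R^n$, every seminorm, and every $\epsilon\in(0,1)$, the primal central path can be covered by at most*

$$
(2n/\epsilon)^{C\sqrt n}
$$

*sets of diameter at most $\epsilon\operatorname{diam}\mathcal P$.*

**Proof.** Take a compact interval $I\subset(0,\infty)$. For each $i$ and each $j=1,\dots,\lceil\log_2(1/\epsilon)\rceil$, cut $I$ at one point where $\bar x_i=2^{-j}M_i$, if there is one. This gives at most $B$ pieces. On each piece, the indices $1,\dots,n$ split into a steady set and a set of indices with $x_i\le\epsilon M_i$ throughout.

Apply Lemma 4.2 to each piece and its steady set. Apply it again whenever alternative (ii) occurs. A steady set can be enlarged at most $\sqrt n$ times, so the process ends with at most $B^{\sqrt n+2}$ intervals. On each of them, a superset of the original steady set is resolved. Hence $I$ is a union of at most

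$$
B^{\sqrt n+2}R=(2n/\epsilon)^{O(\sqrt n)}
$$

subsets, on each of which every $x_i$ varies by at most $\epsilon M_i$.

Let $x,x'$ be central points whose parameters lie in the same subset. Averaging maximizers of the $n$ coordinates gives a point $\tilde x\in\mathcal P$ with $\tilde x_i\ge M_i/n$. Both points $\tilde x\pm(x-x')/(n\epsilon)$ belong to $\mathcal P$. So the distance between $x$ and $x'$ is at most $(n\epsilon/2)\operatorname{diam}\mathcal P$.

Now replace $\epsilon$ by $\epsilon/n$. Since $I$ was arbitrary, any set of central points with pairwise distances greater than $(\epsilon/2)\operatorname{diam}\mathcal P$ has at most $(2n/\epsilon)^{O(\sqrt n)}$ elements. The closed balls of that radius around a maximal such set form the required covering. ∎

It remains to compare the upper and lower bounds. Let $z$ be an affine function with values in $[0,1]$ on $\mathcal P$. A run makes $N$ *crossings* if it has $N+1$ iterates, in order, at which alternately $z\le1/5$ and $z\ge4/5$.

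**Theorem 5.4** *Consider linear programs with a bounded, strictly feasible set, and fix $\alpha\in(0,1/2]$.*

(i) *With at most $n$ inequalities, the largest possible number of crossings in an MTY run is $2^{\Theta(n)}$.*

(ii) *With at most $n\ge8$ inequalities and a feasible set contained in a unit cube, the supremum of the Euclidean length of the central path is $\Omega(2^{n/2}/n^2)$ and at most $n2^{n-1}$.*

(iii) *Fix $\epsilon\in(0,1/5]$. Let $n(d)$ be the least number of inequalities for which there are an affine map $z:\mathcal P\to[0,1]^d$ and an MTY run whose image comes within $\epsilon$ of every vertex of $[0,1]^d$, in the maximum norm. Then $n(d)=O(d^2)$ and $n(d)=\Omega(d^2/\log^2d)$.*

**Proof.** If a run stops, we discard its last iterate. This loses at most one crossing or one vertex. All other iterates lie in $\mathcal N_2(1/2)$.

(i) Theorem 5.1 with $d=1$, $\kappa=3$, and $\epsilon=1/5$ gives $2^r-1$ crossings with $O(r)$ inequalities.

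Conversely, apply Lemma 2.2 to $z$ and to $1-z$. The central points that correspond to the alternating iterates satisfy alternately $z\le2/5$ and $z\ge3/5$. Each crossing thus yields a different solution of $z(x(\mu))=1/2$. Lemma 4.1 allows at most $2^{n-1}$ solutions.

(ii) The total variation of a continuous function is the integral, over its range, of the number of preimages. By Lemma 4.1, each coordinate has total variation at most $2^{n-1}$. A bounded feasible set described by at most $n$ inequalities lies in a space of dimension less than $n$. This proves the upper bound.

For the lower bound, take $Q=[0,1]$ and attach one ladder of type $(2,0)$ to $z$, with $K=1$ and $J=\lfloor n/2\rfloor-2$. There are $2J+4\le n$ inequalities. Choose $t\ge n^{J+6}$, and apply Lemma 3.3 with $\Gamma=1$ to the central points with $\mu=t^{-(2m+1)}$, where $0\le m<2^{J-1}$.

We obtain $z=g/(g+1)$, where $g$ is within $1/4$ of $J+2$ for even $m$ and within $1/4$ of $J+1$ for odd $m$. Consecutive values of $z$ therefore differ by at least $1/(2(J+4)^2)$. The length is at least

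$$
\frac{2^{J-1}-1}{2(J+4)^2}=\Omega(2^{n/2}/n^2).
$$

(iii) The upper bound is Theorem 5.1 with $r=d$ and $\kappa=3$.

For the lower bound, apply Lemma 2.2 to the functions $z_k$ and $1-z_k$. It gives central points whose images lie within $2/5$ of at least $2^d-1$ different vertices. These images are at pairwise distance at least $1/5$ in the maximum norm, while $z(\mathcal P)$ has diameter at most $1$. Theorem 5.3, applied to the seminorm induced by $z$ with accuracy $1/6$, yields

$$
2^d-1\le(12n)^{C\sqrt n}.
$$

Hence either $n\ge d^2$ or $\sqrt n\ge(d-1)/(C\log_2(12d^2))$. ∎
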